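# PROJECTED GRADIENT DESCENT FINDS THE BEST LIPSCHITZ VELOCITY FIELD IN DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounding the spectral norms of a velocity network makes a flow-matching sampler stable and limits how much label noise the network can fit. Existing convergence proofs for deep networks need a bound so loose that it never takes effect. We prove global convergence when the bound is active. For any training set and any smooth convex loss, projected gradient descent on a deep, fully connected ReLU network, with spectral norms whose product is at most $\Gamma$, comes within $\epsilon$ of the smallest loss attained by *any* $\Gamma$-Lipschitz function. Depth, width and running time are polynomial in the size and inverse separation of the training set and in $1/\epsilon$. The method makes two additions to ordinary training. Each layer contains guard neurons that are initialized without the labels, and a barrier of arbitrarily small weight keeps them nondegenerate. Any number of further neurons may be initialized arbitrarily, provided gradients are then averaged over small perturbations. For targets with a Lipschitz velocity field, we obtain a flow-matching model, trained in polynomial time in fixed dimension, with a certified Lipschitz constant and Wasserstein-2 error $\tilde O(n^{-2/(d+2)})$. This rate is minimax optimal up to logarithms.

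## 1 INTRODUCTION

Flow matching generates samples by integrating a velocity field that has been fitted by least squares to displacements between noise and data (Lipman et al., 2023; Liu et al., 2023). The Lipschitz constant of the fitted field controls both its statistical error and the growth of that error during integration. A standard way to control this constant is to bound the spectral norm of every weight matrix (Miyato et al., 2018). We call the product of these bounds the *budget*.

Anonymous (2026) proposes an analysis of this whole pipeline: train a deep ReLU network by projected gradient descent under a spectral budget, then propagate the training error through the sampler. The two halves of that analysis need different budgets. The sampling bound is exponential in the budget, so it needs one comparable to the Lipschitz constant of the true velocity. The optimization theorem drives the loss to zero with every projection inactive, and needs a budget that grows polynomially with the sample size (their Theorem E.45). The authors note that the theorem does not apply when the budget is fixed at a smaller value. Deferring other related work to Appendix A, we take up the question this leaves open:

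*Can gradient descent reach the constrained optimum when the spectral budget is tight?*

The usual tools do not apply. The optimal loss is positive, so the gradient need not vanish at the optimum. A linear readout of fixed features cannot reach that optimum (Remark 3.6). The loss also has bad local minima at every depth and width.

### 1.1 CONTRIBUTIONS

We answer the question affirmatively for networks with guard neurons and a barrier. Theorem 3.4 shows that the resulting objective has no bad stationary points. Theorem 3.5 shows that projected gradient descent converges in polynomial time to the best Lipschitz fit, with no loss in the budget. Neither result assumes anything about the labels or the distribution of the inputs.

The proof uses the fact that a spectral constraint is an inequality between the Gram matrices of consecutive layers. On the guard neurons, these inequalities become convex after a change of variables, and we lift straight lines in the new variables to feasible descent directions for the weights. Theorems 5.1 and 5.2 then give matching upper and lower bounds, up to logarithms, on the generation error.

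## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $A^+$ for the pseudoinverse and $\sigma$ for the ReLU. The density of $\mathcal N(0,s^2I_d)$ is $\varphi_s$. Let the columns of $Q\in\mathbb R^{P\times(P-1)}$ be an orthonormal basis of the zero-sum vectors in $\mathbb R^P$, and put $\Pi=QQ^\top$. A matrix $A$ with $P$ columns has centered Gram matrix
$$\mathrm{Gr}(A)=Q^\top A^\top AQ .$$
If $HQ$ has full column rank, then $W=ZQ(HQ)^+$ satisfies $WH\Pi=Z\Pi$, and $\|W\|\le1$ exactly when $\mathrm{Gr}(Z)\preceq\mathrm{Gr}(H)$.

**Flow matching.** Let $X_0\sim\pi_0=\mathcal N(0,I_d)$ and $X_1\sim\pi_1$ be independent, and let $\pi_t$ be the law of $X_t=(1-t)X_0+tX_1$. The population velocity is $v^*(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$.

**Assumption 2.1** (Lipschitz velocity). We have $\mathbb E\exp(|X_1|^2/K_0^2)\le2$, and for all $x,y\in\mathbb R^d$ and $t,t'\in[0,1)$,
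$$|v^*(x,t)-v^*(y,t)|\le\zeta|x-y|,\qquad |v^*(x,t)-v^*(x,t')|\le K_0(1+|x|)|t-t'| .$$

Since $v^*(x,0)=\mathbb EX_1-x$, the assumption gives $|v^*(x,t)|\le C(1+|x|)$. The flow of $v^*$ then carries $\pi_0$ to $\pi_t$ for all $t\le1$ (Liu et al., 2023). We use sub-Gaussian tails in place of bounded support because a Lipschitz flow preserves full support. Appendix F.2 gives a nonparametric family of examples.

## 3 LEARNING THE VELOCITY FIELD

**Training objective.** Let $X_1^{(1)},\dots,X_1^{(n)}$ be i.i.d. from $\pi_1$. Put $\tau=n^{-1/(d+2)}$ and $N=\lceil\tau^{-2}\rceil$. The time grid is $t_j=j(1-\tau)/N$ for $0\le j\le N$, followed by $t_{N+1}=1$. Write
$$\Delta_j=t_{j+1}-t_j,\qquad s_j=1-t_j,\qquad \beta_j=\Delta_js_j .$$
We integrate out the Gaussian source on the lattice $\mathcal X=n^{-2}\mathbb Z^d\cap[-R,R)^d$. Here $R=\lceil C_0\sqrt{\log n}\rceil$ for a large constant $C_0=C_0(d,K_0)$, and each cell has volume $w=n^{-2d}$. The empirical loss is
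$$\widehat{\mathcal L}(v)=\sum_{j=0}^N\frac{\beta_j}{n}\sum_{i=1}^n\sum_{x\in\mathcal X}w\,\varphi_{s_j}\big(x-t_jX_1^{(i)}\big)\Big|v(x,t_j)-\frac{X_1^{(i)}-x}{s_j}\Big|^2 .\tag{1}$$

This is a convex function of finitely many values of $v$, and our optimization theory covers all such smooth losses. After rescaling inputs and outputs, the budget is $1$.

**Assumption 3.1** (Data and loss). The inputs $u_1,\dots,u_P$, with $P\ge2$, lie in the unit ball of $\mathbb R^{d_0}$ and have pairwise distances at least $\delta$. The loss $\mathcal R:\mathbb R^{k\times P}\to[0,\infty)$ is convex. For some $\Lambda\ge1$, its gradient is $\Lambda$-Lipschitz and $\mathcal R(0)\le\Lambda$.

Fix a bound $B\ge1$ on the mean output. Our benchmark is
$$\mathrm{OPT}=\min\Big\{\mathcal R\big(f(u_1),\dots,f(u_P)\big):\ f\text{ is 1-Lipschitz},\ \Big|\tfrac1P\textstyle\sum_af(u_a)\Big|\le B\Big\}.$$

**Architecture.** The first layer is frozen, as in Anonymous (2026), and its activations on the inputs are the columns of a matrix $H_0$. The remaining layers are dense and trainable:
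$$Z_\ell=W_\ell H_{\ell-1}\Pi+b_\ell\mathbf 1^\top\quad(1\le\ell\le L+1),\qquad H_\ell=\sigma(Z_\ell),\qquad Y=Z_{L+1}.\tag{2}$$
The factor $\Pi$ subtracts the mean activation over the training inputs (Salimans and Kingma, 2016). This only reparametrizes the biases, so (2) defines an ordinary ReLU network $g_\theta$ on $\mathbb R^{d_0}$.

The feasible set $\Theta$ requires $\|W_\ell\|\le1$ for all $\ell$, hidden biases in $[-3,3]$, and $|b_{L+1}|\le B$. Projection onto $\Theta$ clips singular values and biases. The first layer will also be 1-Lipschitz, so every feasible network has loss at least $\mathrm{OPT}$.

We divide the rows of each hidden matrix $Z_\ell$ into three blocks:

- $P-1$ *carriers* $A_\ell$, whose biases are fixed at $3$;
- $P$ *detectors* $D_\ell$;
- any number $m\ge0$ of *free neurons* $E_\ell$.

Carriers and detectors together are the *guards*. Put $G_\ell=\mathrm{Gr}(A_\ell)$ and $M_{\ell,ab}=-D_{\ell,aa}D_{\ell,ab}$ for $a\ne b$. We call the network *guarded* if, in every hidden layer, the carriers are positive, $G_\ell\succ0$, and detector $a$ is positive at input $a$ and negative at all other inputs. On guarded networks, the objective is
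$$F=\mathcal R(Y)+\mu\Omega,\qquad \Omega=\sum_{\ell=1}^L\Big(\operatorname{tr}G_\ell^{-1}+\sum_{a\ne b}\frac1{M_{\ell,ab}}\Big).\tag{3}$$
The barrier $\Omega$ does not involve the labels and places no restriction on the gates of the free neurons.

### 3.1 Universal Function Approximation

Given $\epsilon\in(0,1]$, we fix parameters satisfying
$$\eta=\frac{\epsilon}{8\Lambda(B+2)\sqrt P},\quad \kappa=\frac{\eta\delta^2}{16P^5d_0},\quad L\ge\frac{128P^2}{\kappa^2},\quad \Omega_0=\frac{20L^2P^2}{\kappa},\quad 0<\mu\le\frac{\epsilon}{4\Omega_0}.\tag{4}$$
In this section and Appendices B–D, *polynomial* means bounded by a fixed polynomial in $P,d_0,k,m,L,B,\Lambda,1/\delta,1/\epsilon$ and $1/\mu$. Let $U$ be the matrix with columns $u_a$.

**Lemma 3.2** (First layer). *For a uniformly random unit vector $\omega$, define the 1-Lipschitz ReLU layer*
$$h_0(u)=\Big(\sqrt{1-\eta}\,\sigma(u+\mathbf 1),\ \ \sqrt{\eta/P}\,\big(\sigma(\langle\omega,u-u_a\rangle)\big)_{a\le P}\Big).$$
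*With probability at least $1/2$, its second block $\Psi$ satisfies $\mathrm{Gr}(\Psi)\succeq\kappa I$. In that case $\mathrm{Gr}(H_0)\succeq(1-\eta)\mathrm{Gr}(U)+\kappa I$.*

We redraw $\omega$ until the conclusion holds.

Spectrally constrained ReLU networks are dense in the 1-Lipschitz maps (Goujon, 2026). We need a finite-sample version in which the approximant is guarded and satisfies every constraint strictly.

**Proposition 3.3** (Comparison activations and initialization).

*(i) Let $f$ be 1-Lipschitz and $Y^*=\sqrt{1-\eta}\,(f(u_1),\dots,f(u_P))$. There are guarded matrices $Z_1^*,\dots,Z_L^*$ with zero free rows and barrier value $\Omega^*\le\Omega_0$ such that*
$$\mathrm{Gr}(Z_\ell^*)+\nu I\preceq\mathrm{Gr}(H^*_{\ell-1})\qquad(1\le\ell\le L+1).\tag{5}$$
*Here $\nu=\kappa/(4L)$, $H_0^*=H_0$, $H_\ell^*=\sigma(Z_\ell^*)$ and $Z^*_{L+1}=Y^*$.*

*(ii) A guarded $\theta^{(0)}\in\Theta$ with $\Omega\le\Omega_0$ can be computed from the inputs alone in polynomial time. Its free neurons may form any feasible network of depth $L$ and width $m$ on the first block of $h_0$.*

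Both statements, and Lemma 3.2, are proved in Appendix B.

### 3.2 Training Approximation

Gradients are computed by backpropagation, with any value in $[0,1]$ assigned to $\sigma'(0)$.

**Theorem 3.4** (No bad stationary points). *Suppose Assumption 3.1 and (4) hold. For every $\bar\Omega\ge1$ there is $\gamma>0$, with $1/\gamma$ polynomial in the parameters and $\bar\Omega$, such that every guarded $\theta\in\Theta$ with $\Omega(\theta)\le\bar\Omega$ satisfies*
$$\max_{\theta'\in\Theta}\ \langle\nabla F(\theta),\theta-\theta'\rangle\ \ge\ \gamma\big(F(\theta)-\mathrm{OPT}-\epsilon/2\big).\tag{6}$$
*In particular, every guarded first-order stationary point of $F$ on $\Theta$ has loss at most $\mathrm{OPT}+\epsilon/2$.*

---
**Algorithm 1** Guarded projected gradient descent

**Require:** $\theta^{(0)}$, step size $h$, radius $r$, batch size $q$, iteration count $K$

1. **for** $i=0,\dots,K-1$ **do**
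2. &emsp; If $m=0$, set $\widehat g=\nabla F(\theta^{(i)})$. Otherwise let $\widehat g$ be the average of $\nabla F$ at $q$ independent uniform points of the ball of radius $r$ about $\theta^{(i)}$.
3. &emsp; $\theta^{(i+1)}\leftarrow\mathrm{Proj}_\Theta(\theta^{(i)}-h\widehat g)$
4. **return** $\theta^{(K)}$
---

**Theorem 3.5** (Global convergence under active constraints). *Suppose Assumption 3.1 and (4) hold, and let $\alpha\in(0,1/2]$. There are choices of $h,r,q,K$, with $1/h$, $1/r$, $q/\log(1/\alpha)$ and $K$ polynomial, for which the following holds. From any guarded $\theta^{(0)}\in\Theta$ with $\Omega\le\Omega_0$, Algorithm 1 returns, with probability at least $1-\alpha$, a feasible network with*
$$\mathcal R\big(Y(\theta^{(K)})\big)\le\mathrm{OPT}+\epsilon .$$
*When $m=0$, the iteration is deterministic and the bound always holds.*

The output is therefore within $\epsilon$ of the global minimum over $\Theta$, and over all networks of any size with the same budget and the same bound on the mean output. We prove Theorem 3.4 in Appendix C and Theorem 3.5 in Appendix D.

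The main step is a change of variables. Put $p_a=D_{aa}^2$ and $M_{aa}=0$. For a zero-sum vector $c$, the detectors satisfy
$$|\sigma(D)c|^2=\sum_ap_ac_a^2,\qquad |Dc|^2=\sum_ap_ac_a^2-2c^\top Mc+\sum_a\frac{(Mc)_a^2}{p_a}.\tag{7}$$
The first expression is linear in $(p,M)$ and the second is convex. Hence the constraint $\mathrm{Gr}(Z_{\ell+1})\preceq\mathrm{Gr}(H_\ell)$ is convex in the variables $(G,p,M)$. Depth is needed because each of $L$ layers can use $M=O(1/L)$. The linear terms in (7) then sum to order one, while the quadratic terms sum to $O(1/L)$.

**Remark 3.6** (Fixed features and bad local minima). Take $P$ equally spaced points on a line, with spacing $\delta$, and any fixed 1-Lipschitz feature map $\phi$. Averaging over signs shows that some $\varepsilon_a\in\{\pm1\}$ satisfy
$$\Big|\sum_{a<P}\varepsilon_a\big(\phi(u_{a+1})-\phi(u_a)\big)\Big|\le\delta\sqrt{P-1}.$$
An affine readout of $\phi$ therefore needs norm at least $\sqrt{P-1}$ to fit the 1-Lipschitz labels with increments $\varepsilon_a\delta$. Algorithm 1 fits these labels to any accuracy with budget $1$.

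Now set all hidden biases in (2) to $3$. Every nearby network is an affine readout of $H_0$. For $P\ge3$ and these labels with $\phi=h_0$, the best such readout is a local minimum of the squared loss with positive value, although $\mathrm{OPT}=0$.

**Remark 3.7** (Other uses). The proof allows any gradient estimate that averages independent, unbiased, polynomially bounded terms, so polynomially large minibatches are covered. It also applies beyond regression. For example, let $\mathcal R=(3-\mathcal D)^2$, where $\mathcal D$ is the difference between the mean scalar outputs on two samples. Algorithm 1 then finds a spectrally normalized critic whose value is within $\epsilon/2$ of the Wasserstein-1 distance between the samples.

## 4 GENERALIZATION

The budget alone controls the statistical error, with no dependence on depth or width. In Sections 4 and 5, $d\ge2$ and $\Gamma>\zeta$ are fixed, $n$ is sufficiently large, and constants depend only on $d,K_0,\zeta,\Gamma$.

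**Theorem 4.1.** *Suppose Assumption 2.1 holds, and let $\alpha\in(0,1)$. With probability at least $1-\alpha-1/n$, every field $v$ that is $\Gamma$-Lipschitz in $x$ and has $\widehat{\mathcal L}(v)\le\widehat{\mathcal L}(v^*)+1/n$ satisfies*
$$\sum_{j=0}^N\beta_j\|v(\cdot,t_j)-v^*(\cdot,t_j)\|^2_{L^2(\pi_{t_j})}\le\frac C\alpha\,n^{-\frac4{d+2}}(\log n)^{\frac d2+3}.$$

The proof is in Appendix E. To obtain such a field from Algorithm 1, set
$$\lambda=\frac{K_0(1+\sqrt dR)}{\sqrt{\Gamma^2-\zeta^2}},\qquad\varrho=\sqrt dR+\lambda,\qquad v_\theta(x,t)=\Gamma\varrho\;g_\theta\big((x,\lambda t)/\varrho\big).\tag{8}$$
For every feasible $\theta$, the spectral norms certify that $v_\theta$ is $\Gamma$-Lipschitz in $x$ on all of $\mathbb R^d$.

## 5 SAMPLING

We sample with Euler steps on the training grid.

---
**Algorithm 2** Euler sampling

1. Draw $\widehat X_0\sim\pi_0$
2. **for** $j=0,\dots,N$: $\ \widehat X_{j+1}\leftarrow\widehat X_j+\Delta_jv_\theta(\widehat X_j,t_j)$
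3. **return** $\widehat X_{N+1}$, whose law given $\theta$ we denote by $\widehat\pi$
---

### 5.1 Error Guarantees

**Theorem 5.1** (From training to generation). *Suppose Assumption 2.1 holds, and fix any budget $\Gamma>\zeta$. Train the network (8) on the loss (1) with Algorithm 1, taking $\epsilon=1/n$, and sample with Algorithm 2. Network size and running time can be taken to be $n^{O(d)}$, and with probability at least $1-\alpha-3/n$,*
$$W_2(\widehat\pi,\pi_1)\le\frac C{\sqrt\alpha}\,n^{-\frac2{d+2}}(\log n)^{\frac d4+2}.$$

**Theorem 5.2** (The rate is optimal). *If $\zeta$ and $K_0$ exceed constants depending only on $d$, then every estimator $\widetilde\pi$ based on $n$ samples satisfies*
$$\sup_{\pi_1}\mathbb E\,W_2(\widetilde\pi,\pi_1)\ge c_d\,n^{-\frac2{d+2}},$$
*where the supremum is over targets satisfying Assumption 2.1.*

Both proofs are in Appendix F.

**Remark 5.3.** The exponent stated by Anonymous (2026), which also treats $\zeta$ as a constant, is $1/(3(d+5))$. Anand et al. (2026) obtain the exponent $1/d$ for a different class, namely all targets on a cube, using networks without spectral constraints. Nearly minimax rates were already known for empirical risk minimizers under smoothness assumptions (Fukumizu et al., 2025). Theorem 5.1 attains the optimal rate by a polynomial-time gradient method whose Lipschitz certificate can be arbitrarily close to the true constant.

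## 6 CONCLUSION AND FUTURE WORKS

**Conclusion.** With guards and a small barrier, projected gradient descent on a sufficiently deep ReLU network solves Lipschitz-constrained risk minimization in polynomial time. The optimization, generalization and sampling bounds for flow matching then hold at one common budget, and together they give the minimax rate.

**Limitations and Future Work.** We do not prove convergence for the unregularized loss from a purely Gaussian initialization. The guarantee comes from the guards, whose gates stay fixed on the training inputs; the proof tolerates free neurons but gains nothing from them. The polynomials have large degree, and the number of guards grows with the training set, so the method is not practical as stated. It remains open whether the barrier can be removed, and whether fewer guards suffice for structured targets.

---

**Outline of the Appendix:**

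- Appendix A discusses related work.
- Appendix B constructs the first layer, the comparison activations and the initialization.
- Appendix C proves the gradient lower bound.
- Appendix D proves convergence of Algorithm 1.
- Appendix E bounds the generalization error.
- Appendix F proves the end-to-end upper and lower bounds.

## A RELATED WORK

**Theoretical analyses of flow matching.** Zhou and Liu (2025), Fukumizu et al. (2025) and Kunkel (2025) study empirical risk minimizers without an algorithm for finding them. He et al. (2026), Anonymous (2026) and Anand et al. (2026) analyze gradient descent, as Wang et al. (2024) do for diffusion models. Their optimization arguments work near initialization, in the kernel regime studied by Allen-Zhu et al. (2019). We take from Anonymous (2026) the problem of training under layerwise spectral projections and propagating the result through an Euler sampler.

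**Lipschitz networks.** Anil et al. (2019) left open whether spectrally constrained networks can approximate all Euclidean 1-Lipschitz functions. Goujon (2026) and Murari et al. (2026) prove density theorems, and we claim no novelty for density. Those theorems show that good weights exist; we show that a gradient method finds them. In Proposition 3.3, a small auxiliary signal is reused by many layers. This idea is adapted from the catalysts used for quantum transducers by Belovs et al. (2024).

**Global optimization of neural networks.** Chizat and Bach (2018) and Pilanci and Ergen (2020) exploit convex descriptions of shallow networks. Haeffele and Vidal (2017) and Liang et al. (2018) show that spare or added units can make local minima global, without a polynomial-time convergence guarantee. Our carriers form a square factorization in the sense of Burer and Monteiro (2005). Deducing gradient dominance from a convex reparametrization is also a known principle (Fatkhullin et al., 2024). The new ingredients are the reparametrization (7), its compatibility with every spectral constraint in a deep network, and the lifting argument of Lemma C.4. We know of no earlier polynomial-time convergence theorem for a gradient method on deep ReLU networks with active spectral constraints.

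## B APPROXIMATION ERROR

**Proof of Lemma 3.2.** The weight matrix of $h_0$ has squared norm at most $(1-\eta)+\eta=1$, and its first block is affine on the unit ball.

For a fixed unit vector $e$, we have $\Pr(|\langle\omega,e\rangle|\le z)\le z\sqrt{d_0}$. By a union bound, with probability at least $1/2$ the numbers $z_a=\langle\omega,u_a\rangle$ are separated by at least $\delta'=\delta/(P^2\sqrt{d_0})$.

For zero-sum $c$, let $\psi(z)=\sum_bc_b\,\sigma(z_b-z)$. This function is piecewise linear, is constant on both outer intervals, and has slope jump $c_a$ at $z_a$. Each $c_a$ is therefore a difference of two slopes, and each slope is either zero or a divided difference of $\psi$ at consecutive knots. Hence
$$|c|\le\frac4{\delta'}\big|(\psi(z_a))_a\big|=\frac4{\delta'}\sqrt{P/\eta}\;|\Psi c| .$$
This is $\mathrm{Gr}(\Psi)\succeq\kappa I$. □

**Proof of Proposition 3.3.** (i) Define
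$$S_{ab}=(1-\eta)\big(|u_a-u_b|^2-|f(u_a)-f(u_b)|^2\big)\in[0,4].$$
Since $Q^\top\mathbf 1=0$, expanding the squares gives
$$T:=\tfrac12Q^\top SQ=\mathrm{Gr}(Y^*)-(1-\eta)\mathrm{Gr}(U).$$
In every layer, use the detectors $D^*=\sqrt{p^*}\,I-M^*/\sqrt{p^*}$, where
$$p^*=\frac\kappa4,\qquad M^*=\frac1L\Big(\frac S4+\frac\kappa{16}(\mathbf 1\mathbf 1^\top-I)\Big).$$
They have the required signs, and $\mathrm{Gr}(\sigma(D^*))=p^*I$. We have $2Q^\top M^*Q=(T-\tfrac\kappa8I)/L$ and $\|M^*\|\le2P/L$. Thus (7) and the bound on $L$ give
$$\mathrm{Gr}(D^*)\preceq p^*I-\frac TL+\frac\kappa{8L}I+\frac{16P^2}{\kappa L^2}I\preceq p^*I-\frac TL+\frac\kappa{4L}I .$$

For $0\le\ell\le L$, put
$$\Sigma_\ell=\Big(1-\frac\ell L\Big)(1-\eta)\mathrm{Gr}(U)+\frac\ell L\mathrm{Gr}(Y^*)+\kappa\Big(1-\frac\ell{2L}\Big)I .$$
Let $G^*_\ell=\Sigma_\ell-p^*I\succeq\frac\kappa4I$, and take the carriers $A^*_\ell=(G_\ell^*)^{1/2}Q^\top+3\,\mathbf 1\mathbf 1^\top$. Any two columns of $A_\ell^*$ have squared distance at most $4+2\kappa<9$, and every row has mean $3$. All entries are therefore positive.

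It follows that $\mathrm{Gr}(H_\ell^*)=\Sigma_\ell$ for $1\le\ell\le L$, and
$$\mathrm{Gr}(Z^*_\ell)=G_\ell^*+\mathrm{Gr}(D^*)\preceq\Sigma_\ell-\frac TL+\frac\kappa{4L}I=\Sigma_{\ell-1}-\frac\kappa{4L}I .$$
Also $\Sigma_0\preceq\mathrm{Gr}(H_0)$ and $\mathrm{Gr}(Y^*)=\Sigma_L-\frac\kappa2I$. This proves (5). Finally,
$$\Omega^*\le L\big(4P/\kappa+16LP^2/\kappa\big)\le\Omega_0 .$$

(ii) Repeat the construction with $U$, $Y^*$ and $S$ replaced by zero. Now $\Sigma_0=\kappa I\preceq\mathrm{Gr}(\Psi)$, so the guards need only the second block of $h_0$. The formula $W=ZQ(HQ)^+$ gives contractions between consecutive guard layers, and the biases are the row means. A detector row changes sign and has oscillation at most $2$, so its mean lies in $[-2,2]$.

Place the free network in parallel, using block-diagonal weight matrices and zero readout weights on the guards. All spectral norms remain at most $1$. □

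## C GRADIENT LOWER BOUND

Apply Proposition 3.3 to a function $f$ attaining $\mathrm{OPT}$, and write $Y_f$ for its matrix of values. Then $|Y^*-Y_f|\le\eta(B+2)\sqrt P=\epsilon/(8\Lambda)$. Since $\mathcal R$ is smooth and nonnegative, $|\nabla\mathcal R(Y_f)|^2\le2\Lambda\,\mathrm{OPT}\le2\Lambda^2$. Therefore $\mathcal R(Y^*)\le\mathrm{OPT}+\epsilon/4$, and
$$F^*:=\mathcal R(Y^*)+\mu\Omega^*\le\mathrm{OPT}+\epsilon/2 .\tag{9}$$

### C.1 A Direction for the Activations

Let $\theta$ be guarded, but not necessarily feasible. In each hidden layer, omitting the index $\ell$, define the blocks of $\dot Z$ by
$$\dot A=\tfrac12(AQ)^{-\top}(G^*-G)Q^\top,\qquad\dot E=-\tfrac12E,$$
$$\dot D_{aa}=\frac{p^*-p_a}{2D_{aa}},\qquad\dot D_{ab}=-\frac{M^*_{ab}-M_{ab}+\dot D_{aa}D_{ab}}{D_{aa}}\quad(a\neq b).$$
Let $\dot Z_{L+1}=Y^*-Y$ and $\dot H_0=0$. For hidden layers, let $\dot H_\ell$ agree with $\dot Z_\ell$ where $Z_\ell>0$ and vanish elsewhere. The induced first-order changes are
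$$\dot G=G^*-G,\qquad\dot p_a=p^*-p_a,\qquad\dot M=M^*-M .\tag{10}$$

**Lemma C.1.** *For every zero-sum $c$ and every $1\le\ell\le L+1$,*
$$2\langle H_{\ell-1}c,\dot H_{\ell-1}c\rangle=|H^*_{\ell-1}c|^2-|H_{\ell-1}c|^2,\qquad2\langle Z_\ell c,\dot Z_\ell c\rangle\le|Z_\ell^*c|^2-|Z_\ell c|^2 .$$

*Proof.* Both statements are sums over blocks, so we check each block separately.

- For carriers, both hold with equality because $\dot G=G^*-G$.
- For detectors, use (7) and (10). The function $|\sigma(D)c|^2$ is linear in $p$. The function $|Dc|^2$ is convex in $(p,M)$, since $(y,p)\mapsto y^2/p$ is convex for $p>0$.
- For free neurons, both hold with equality. The starred rows vanish, and the dotted rows are $-\frac12$ times the current rows, before and after the ReLU.

For $H_0$ both sides are zero. For the output layer, the inequality is convexity of the squared norm. □

### C.2 A Direction for the Weights

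Each $H_{\ell-1}Q$ has full column rank, by Lemma 3.2 or because $G_{\ell-1}\succ0$. For $\gamma\in(0,1]$, define
$$V_\ell=\big(Z_\ell+\gamma(\dot Z_\ell-W_\ell\dot H_{\ell-1})\big)Q\,(H_{\ell-1}Q)^+ .$$
Let $\mathsf d(\theta)$ be the parameter vector with weight components $V_\ell-W_\ell$ and bias components $\gamma\dot Z_\ell\mathbf 1/P$. Since $\dot A\mathbf 1=0$, it leaves the carrier biases fixed.

**Lemma C.2** (Descent). *Every guarded $\theta$ satisfies $\langle\nabla F(\theta),\mathsf d(\theta)\rangle\le-\gamma(F(\theta)-F^*)$.*

*Proof.* We show by induction that the linearized change of $Z_\ell$ along $\mathsf d(\theta)$ is $\gamma\dot Z_\ell$. If the change of $H_{\ell-1}$ is $\gamma\dot H_{\ell-1}$, then the change of $Z_\ell$ is
$$(V_\ell-W_\ell)H_{\ell-1}\Pi+\gamma W_\ell\dot H_{\ell-1}\Pi+\gamma\dot Z_\ell\mathbf 1\mathbf 1^\top/P=\gamma\dot Z_\ell .$$
Only free neurons can have a zero preactivation, and $\dot Z_\ell$ vanishes at such an entry. The change of $H_\ell$ is thus $\gamma\dot H_\ell$, whatever value is assigned to $\sigma'(0)$.

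The objective (3) is a convex function of $Y$ and the matrices $G_\ell,M_\ell$. By (10), these variables move straight toward their starred values at rate $\gamma$. The gradient inequality for convex functions gives the claim. □

**Lemma C.3** (Local regularity). *There is $J\ge1$, polynomial in the parameters and $\bar\Omega$, with the following property. Let $\theta\in\Theta$ be guarded with $\Omega(\theta)\le\bar\Omega$. On the ball of radius $1/J$ about $\theta$:*

1. *every point is guarded;*
2. *the matrices $Z_\ell,H_\ell,\dot Z_\ell,\dot H_\ell$ have norm at most $J$;*
3. *$F$ and $\mathsf d$ are $J$-Lipschitz, uniformly in $\gamma\le1$;*
4. *if $m=0$, then $\nabla F$ is $J$-Lipschitz.*

*Proof.* Within distance $1/(4L+4)$ of $\Theta$, any product of consecutive weight norms is at most $e^{1/4}$. Two columns of $Z_\ell$ then differ by at most $2e^{1/4}<3$. Hence the carriers are positive and all activations are polynomially bounded.

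Write $\partial$ for the difference between two such parameter points. Then
$$|\partial Z_\ell|\le\|W_\ell\|\,|\partial H_{\ell-1}|+|\partial W_\ell|\,|H_{\ell-1}|+\sqrt P\,|\partial b_\ell|,\qquad|\partial H_\ell|\le|\partial Z_\ell| .$$
Unrolling this recursion shows that every $Z_\ell$ and $H_\ell$ has a polynomial Lipschitz constant in the parameters.

At $\theta$, the barrier gives $G_\ell\succeq I/\bar\Omega$ and $M_{\ell,ab}\ge1/\bar\Omega$. Detector entries have absolute value at most $2$, so each has absolute value at least $1/(2\bar\Omega)$. The least singular value of each $H_\ell Q$ is at least $\min(\sqrt\kappa,\bar\Omega^{-1/2})$. These lower bounds persist, up to constant factors, on a ball of inverse polynomial radius. This proves item 1.

The dotted matrices, the matrices $V_\ell$ and the terms of $\Omega$ are formed from $W_\ell,Z_\ell,H_\ell$ and the starred constants by a bounded number of sums, products and inversions. Every inverted quantity is bounded below as above. On free rows, $\dot H_\ell=-H_\ell/2$. Since $\nabla\mathcal R$ is polynomially bounded on the range of $Y$, items 2 and 3 follow.

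If $m=0$, all gates are constant on the ball. Differentiating (2) twice and unrolling in the same way gives item 4. □

**Lemma C.4** (Feasibility). *Let $\gamma=\nu/(9J^2)$. If $\theta\in\Theta$ is guarded and $\Omega(\theta)\le\bar\Omega$, then $\theta+\mathsf d(\theta)\in\Theta$.*

*Proof.* Fix $\ell$ and a zero-sum unit vector $c$. Put
$$x=H_{\ell-1}c,\qquad z=Z_\ell c=W_\ell x,\qquad\tilde x=\dot H_{\ell-1}c+x/2,\qquad\tilde z=\dot Z_\ell c+z/2 .$$
By Lemma C.1 and (5),
$$2\langle x,\tilde x\rangle-2\langle z,\tilde z\rangle\ge|H^*_{\ell-1}c|^2-|Z^*_\ell c|^2\ge\nu .$$
Since $z=W_\ell x$, we have $V_\ell x=W_\ell(x-\gamma\tilde x)+\gamma\tilde z$. Using $\|W_\ell\|\le1$ and $|\tilde x|,|\tilde z|\le3J/2$,
$$\begin{aligned}|V_\ell x|^2&\le|x-\gamma\tilde x|^2+2\gamma\langle z-\gamma W_\ell\tilde x,\tilde z\rangle+\gamma^2|\tilde z|^2\\&\le|x|^2-\gamma\nu+\gamma^2(|\tilde x|+|\tilde z|)^2\le|x|^2 .\end{aligned}$$
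So $V_\ell$ is a contraction on the range of $H_{\ell-1}Q$. It vanishes on the orthogonal complement, and hence $\|V_\ell\|\le1$.

It remains to check the biases. Detector biases lie in $[-2,2]$ and move by at most $\gamma J\le1$. Free biases are multiplied by $1-\gamma/2$. The new output bias is a convex combination of the old one and the mean column of $Y^*$, both of norm at most $B$. □

**Proof of Theorem 3.4.** Take $\theta'=\theta+\mathsf d(\theta)$, and combine Lemma C.2, Lemma C.4 and (9). □

## D CONVERGENCE OF PROJECTED GRADIENT DESCENT

**Proof of Theorem 3.5.** Let $F_0$ be a polynomial upper bound on $F^*$ and on $F$ at every admissible starting point. Set $\bar\Omega=(F_0+1)/\mu$, and take $J$ and $\gamma$ from Lemmas C.3 and C.4. Call $\theta$ *regular* if it is feasible and guarded with $\Omega\le\bar\Omega$.

Let $n_\theta$ be the number of parameters, and let $\rho\ge1$ be a polynomial bound on the diameter of $\Theta$. Put
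$$\epsilon'=\frac\epsilon{10},\qquad r=\frac{\gamma\epsilon'}{J^2},\qquad h=\frac r{n_\theta J},\qquad t=\frac{2h\gamma\epsilon'}{\rho^2},\qquad\chi=\frac{t\gamma\epsilon'}{2\rho}.$$

*Smoothing.* If $m=0$, let $\Phi=F$. Otherwise we use randomized smoothing (Duchi et al., 2012) and let $\Phi(\theta)=\mathbb EF(\theta+r\xi)$, with $\xi$ uniform in the unit ball.

Within distance $1/(2J)$ of a regular point, Lemma C.3 gives $|\Phi-F|\le Jr\le\epsilon'$. Almost surely no preactivation vanishes at $\theta+r\xi$, so $\nabla\Phi(\theta)=\mathbb E\nabla F(\theta+r\xi)$. For $\xi'$ uniform on the unit sphere, the divergence theorem gives
$$\nabla\Phi(\theta)=\frac{n_\theta}r\,\mathbb E\big[F(\theta+r\xi')\,\xi'\big].$$
Thus $\nabla\Phi$ is $(1/h)$-Lipschitz there. When $m=0$, the same bound follows from item 4 of Lemma C.3.

Let $\theta$ be regular. Apply Lemma C.2 at $\theta+r\xi$, replace $\mathsf d(\theta+r\xi)$ by $\mathsf d(\theta)$ at a cost of at most $J^2r$, and average. This gives
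$$\langle\nabla\Phi(\theta),\mathsf d(\theta)\rangle\le-\gamma(\Phi(\theta)-F^*)+\gamma\epsilon' .\tag{11}$$
For $m=0$, inequality (11) is immediate from Lemma C.2.

*One step.* Suppose $\theta$ is regular and $|\widehat g-\nabla\Phi(\theta)|\le\chi$. The next iterate satisfies $|\theta^+-\theta|\le hJ\le1/(2J)$. By smoothness,
$$\Phi(\theta^+)\le\Phi(\theta)+\langle\widehat g,\theta^+-\theta\rangle+\frac{|\theta^+-\theta|^2}{2h}+\chi\rho .$$
The projected step minimizes the sum of the two middle terms over $\Theta$. Compare it with $\theta+t\,\mathsf d(\theta)$, which is feasible by Lemma C.4 and convexity of $\Theta$. By (11),
$$\begin{aligned}\Phi(\theta^+)&\le\Phi(\theta)+t\langle\nabla\Phi(\theta),\mathsf d(\theta)\rangle+\frac{t^2\rho^2}{2h}+2\chi\rho\\&\le\Phi(\theta)-t\gamma\big(\Phi(\theta)-F^*-3\epsilon'\big).\end{aligned}\tag{12}$$

*Containment.* The point $\theta^+$ is guarded by Lemma C.3. If $\Phi(\theta)\le F_0+3\epsilon'$, which holds initially, then (12) gives the same bound at $\theta^+$. Since $\mathcal R\ge0$,
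$$\mu\,\Omega(\theta^+)\le F(\theta^+)\le F_0+4\epsilon'\le F_0+1 .$$
So $\theta^+$ is regular, and the argument can be repeated.

*Conclusion.* Take $K=\lceil(t\gamma)^{-1}\log((F_0+1)/\epsilon')\rceil$. Each sampled gradient has norm at most $J$. By Hoeffding's inequality in each coordinate and a union bound, $q=\lceil2n_\theta J^2\chi^{-2}\log(2n_\theta K/\alpha)\rceil$ makes all $K$ gradient errors at most $\chi$ with probability at least $1-\alpha$. When $m=0$ these errors are zero.

Iterating (12) gives $\Phi(\theta^{(K)})\le F^*+4\epsilon'$. Together with (9),
$$\mathcal R\big(Y(\theta^{(K)})\big)\le F(\theta^{(K)})\le F^*+5\epsilon'\le\mathrm{OPT}+\epsilon .\qquad\square$$

## E GENERALIZATION ERROR

As in analyses of kernel score estimators (Wibisono et al., 2024), we treat regions of low and high density separately.

**Proof of Theorem 4.1.** Fix $j$ and $x\in\mathcal X$, and write $t=t_j$ and $s=s_j$. Define
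$$k_i=\varphi_s(x-tX_1^{(i)}),\qquad\xi_i=\frac{X_1^{(i)}-x}s-v^*(x,t),\qquad\widehat\pi_j(x)=\frac1n\sum_ik_i,\qquad\bar\xi_j(x)=\frac{\sum_ik_i\xi_i}{\sum_ik_i}.$$
Then $\mathbb Ek_i=\pi_t(x)$, $\mathbb E[k_i\xi_i]=0$ and $0\le k_i\le s^{-d}\le n$.

Let $\|e\|_j^2=\sum_xw\,\widehat\pi_j(x)|e(x)|^2$ and $e_j=v(\cdot,t_j)-v^*(\cdot,t_j)$. Up to a term independent of $v$, the loss (1) equals $\sum_j\beta_j\|e_j-\bar\xi_j\|_j^2$. The hypothesis on $v$ therefore gives
$$\sum_j\beta_j\|e_j\|_j^2\le4\sum_j\beta_j\|\bar\xi_j\|_j^2+\frac2n .\tag{13}$$

*Step 1: comparing densities.* Put $\vartheta_j=8(2d+3)\log n/(ns_j^d)$. If $\pi_t(x)>\vartheta_j$, the Chernoff bound gives
$$\Pr\big(\widehat\pi_j(x)<\pi_t(x)/2\big)\le n^{-2d-3}.$$
There are at most $n^{2d+2}$ pairs $(j,x)$. Hence, on an event $\mathcal G$ of probability at least $1-1/n$, none of these failures occurs. On $\mathcal G$ we have $\pi_{t_j}(x)\le2\widehat\pi_j(x)+\vartheta_j$ for all pairs.

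*Step 2: the noise term.* Let $g_i=(x-tX_1^{(i)})/s$. Then $|\xi_i|\le|X_1^{(i)}|+|g_i|+CR$ and $k_i\le ne^{-|g_i|^2/2}$. Splitting according to whether $\max(|X_1^{(i)}|,|g_i|)\le R$ gives, for large $C_0$,
$$\begin{aligned}\mathbb E[k_i|\xi_i|^2]&\le CR^2\pi_t(x)+Cn\big(R^2e^{-R^2/2}+\mathbb E[|X_1|^2;|X_1|>R]\big)\\&\le CR^2\big(\pi_t(x)+1/n\big).\end{aligned}$$

If $\pi_t(x)\le\vartheta_j$, we use the Cauchy–Schwarz bound $\widehat\pi_j|\bar\xi_j|^2\le\frac1n\sum_ik_i|\xi_i|^2$. If $\pi_t(x)>\vartheta_j$, then
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\widehat\pi_j|\bar\xi_j|^2\big]\le\frac2{\pi_t(x)}\,\mathbb E\Big|\frac1n\sum_ik_i\xi_i\Big|^2\le\frac{2\,\mathbb E[k_1|\xi_1|^2]}{ns^d\,\pi_t(x)} .$$
In both cases the expectation on $\mathcal G$ is at most $CR^2\vartheta_j$. Summing over the lattice gives $\mathbb E[\mathbf 1_{\mathcal G}\|\bar\xi_j\|_j^2]\le CR^{d+2}\vartheta_j$.

Comparison with an integral gives $\sum_j\Delta_j/s_j\le1+\log(1/\tau)$. Also $s_j^{2-d}/n\le\tau^4$ because $d\ge2$. Hence
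$$\sum_j\beta_j\vartheta_j\le C\tau^4\log^2n .\tag{14}$$
Note that $1/n\le\tau^4$. By Markov's inequality, with probability at least $1-\alpha-1/n$, the event $\mathcal G$ holds and the right side of (13) is at most $C\alpha^{-1}R^{d+2}\tau^4\log^2n$. This event does not depend on $v$.

*Step 3: from the lattice to the population.* The map $e_j$ is $2\Gamma$-Lipschitz. Let $\bar e$ be the supremum of $|e_j|$ on the box $[-R,R)^d$.

The density $\pi_t$ has Lipschitz constant at most $Cs^{-d-1}\le Cn$. On $\mathcal G$, it is therefore at most $2\widehat\pi_j(x)+C\vartheta_j$ throughout the cell of $x$. Outside the box, $|e_j(y)|\le\bar e+2\Gamma|y|$, and the sub-Gaussian tail contributes at most $C(\bar e^2+1)/n$. Summing over cells gives
$$\|e_j\|^2_{L^2(\pi_t)}\le4\|e_j\|_j^2+CR^d\vartheta_j(\bar e^2+1).$$

We have $R^d\vartheta_j\to0$ uniformly in $j$. Since the box has $\pi_t$-mass at least $1/2$, the same density bound gives $\sum_xw\,\widehat\pi_j(x)\ge1/8$. Thus $\min_{\mathcal X}|e_j|^2\le8\|e_j\|_j^2$, and so $\bar e^2\le16\|e_j\|_j^2+CR^2$. It follows that
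$$\|e_j\|^2_{L^2(\pi_t)}\le C\|e_j\|_j^2+CR^{d+2}\vartheta_j .$$
Multiply by $\beta_j$, sum over $j$, and apply Step 2 and (14). □

## F END-TO-END GUARANTEES

### F.1 Proof of Theorem 5.1

*Training.* The network inputs are the points $(x,\lambda t_j)/\varrho$ with $x\in\mathcal X$ and $j\le N$. They lie in the unit ball, there are $n^{O(d)}$ of them, and their separation is at least $n^{-O(1)}$. With probability at least $1-1/n$, all samples have norm at most $R$. On that event, (1) satisfies Assumption 3.1 with $\Lambda=n^{O(1)}$. Take $B=n$, and take $m$, $L$ and $1/\mu$ of size $n^{O(d)}$ subject to (4).

For $x,y$ in the box, Assumption 2.1 and Cauchy–Schwarz give
$$|v^*(x,t)-v^*(y,t')|\le\zeta|x-y|+\sqrt{\Gamma^2-\zeta^2}\,\lambda|t-t'|\le\Gamma\,\big|(x,\lambda t)-(y,\lambda t')\big| .$$
So $v^*/(\Gamma\varrho)$ is a competitor in the definition of $\mathrm{OPT}$. By Theorem 3.5 with failure probability $1/n$, the trained field satisfies $\widehat{\mathcal L}(v_\theta)\le\widehat{\mathcal L}(v^*)+1/n$. Theorem 4.1 now applies to it.

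*Sampling.* Let $\bar X_t$ solve $\dot{\bar X}_t=v^*(\bar X_t,t)$ with $\bar X_0=\widehat X_0$, so that $\bar X_t\sim\pi_t$. Assumption 2.1 and linear growth give
$$\big\|\bar X_{t_{j+1}}-\bar X_{t_j}-\Delta_jv^*(\bar X_{t_j},t_j)\big\|_{L^2}\le C\Delta_j^2 .$$
Let $a_j=\|\widehat X_j-\bar X_{t_j}\|_{L^2}$. Since $v_\theta$ is $\Gamma$-Lipschitz in $x$,
$$a_{j+1}\le(1+\Gamma\Delta_j)a_j+\Delta_j\|e_j\|_{L^2(\pi_{t_j})}+C\Delta_j^2 .$$
Unroll this recursion, use $\sum_j\Delta_j^2\le2\tau^2$, and apply Cauchy–Schwarz:
$$W_2(\widehat\pi,\pi_1)\le e^\Gamma\Big[\Big(\sum_j\frac{\Delta_j}{s_j}\Big)^{1/2}\Big(\sum_j\beta_j\|e_j\|^2_{L^2(\pi_{t_j})}\Big)^{1/2}+C\tau^2\Big].$$
The first sum is $O(\log n)$, and Theorem 4.1 bounds the second. □

### F.2 Proof of Theorem 5.2

We use the usual perturbation construction for Wasserstein lower bounds (Niles-Weed and Berthet, 2022), after checking that it satisfies Assumption 2.1.

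*A family of admissible targets.* Let $\pi_1=(1+g)\varphi_1$ be a probability density with $|g|\le1/2$ and $\mathrm{Lip}(g)\le1$. Put $s=1-t$ and $c^2=s^2+t^2\in[1/2,1]$.

When $X_0$ and $X_1$ are independent standard Gaussians, $\xi=(sX_1-tX_0)/c$ is a standard Gaussian independent of $X_t$, and
$$X_1=\frac{tX_t}{c^2}+\frac{s\xi}c,\qquad X_1-X_0=\frac{(2t-1)X_t}{c^2}+\frac\xi c .$$
Reweighting by $1+g(X_1)$ gives
$$v^*(x,t)=\frac{2t-1}{c^2}\,x+\frac{\mathbb E[\xi\,g(tx/c^2+s\xi/c)]}{c\,\big(1+\mathbb E\,g(tx/c^2+s\xi/c)\big)} .$$
Both expectations are bounded, $C_d$-Lipschitz in $x$, and $C_d(1+|x|)$-Lipschitz in $t$. The denominator is at least $2^{-3/2}$. Hence Assumption 2.1 holds with constants depending only on $d$.

*The lower bound.* Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$ and $\int\psi=0$. Let $q=\lceil n^{1/(d+2)}\rceil$, and put $\psi_i(x)=q^{-1}\psi(qx-i)$ for $i\in\{0,\dots,q-1\}^d$. For a sign vector $\varepsilon$, let
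$$\pi^\varepsilon=\varphi_1+a\sum_i\varepsilon_i\psi_i .$$
For a small constant $a=a(d)$, all these densities belong to the family above.

If $\varepsilon$ and $\varepsilon'$ differ in one coordinate, then $\mathrm{KL}(\pi^\varepsilon\|\pi^{\varepsilon'})\le Ca^2q^{-d-2}\le1/(2n)$. For general $\varepsilon,\varepsilon'$, testing against the $C$-Lipschitz function $\sum_i(\varepsilon_i-\varepsilon_i')\psi_i$ gives
$$W_2(\pi^\varepsilon,\pi^{\varepsilon'})\ge W_1(\pi^\varepsilon,\pi^{\varepsilon'})\ge c_d\,q^{-d-2}\,\#\{i:\varepsilon_i\ne\varepsilon'_i\}.$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if the sample laws for neighboring sign vectors have KL divergence at most $1/2$, then every estimator of $\varepsilon$ has worst-case expected Hamming error at least $q^d/4$. Apply it to the sign vector whose density is nearest to $\widetilde\pi$ in $W_2$. The triangle inequality then gives a worst-case risk of at least $c_dq^{-2}/8$, which has order $n^{-2/(d+2)}$. □
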